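# Sharp Tolerance Ranges for the Mesh Independence of Linearly Convergent Gauss–Newton Iterations with Norm Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heinkenschloss proved that the Gauss–Newton iterates for a norm constrained least squares problem in Hilbert space and for its discretization differ by $O(\rho_X+\rho_Y)$, where $\rho_X$ and $\rho_Y$ are the consistency errors of the parameter space and of the model. This explains equal iteration counts only for tolerances above the discretization error. We consider $C^3$ problems whose discretization is also consistent in higher derivatives, and iterations converging to a strictly complementary solution with contraction factor $q<1$. We show that the multipliers and the projected iterates are accurate to the order $\eta=\rho_X^2+\rho_Y$. If the iteration has the exact rate $q>0$, which near the solution excludes only a nowhere dense set of starting points, then the discrete and continuous stopping quantities agree at every step $\ell$ up to a factor $\exp(C\eta\ell)$. Hence the iteration counts differ by at most one (two, if the linearized iteration has both eigenvalues $\pm q$) for all small tolerances down to $\exp(-c/\eta)$. For starting points with a smaller positive rate the range extends to the order $\eta^\kappa$, with an explicit $\kappa>1$. Examples show that both ranges are optimal up to constants, and that the original range cannot be enlarged without additional hypotheses.

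## 1 Introduction

Let $X,Y$ be real Hilbert spaces, $R>0$ and $\alpha\ge0$. We study discretizations of the Gauss–Newton method for

$$\min_{\|x\|\le R}\ \|F(x)\|^2+\alpha\|x\|^2 .\tag{1.1}$$

In parameter identification, both the constraint and the Tikhonov term serve as regularizations.

**Algorithm**

(0) Choose $x_0$ and TOL $>0$. Set $\ell=1$.

(1) Compute a solution $x_\ell$ and its Lagrange multiplier $\mu_\ell$ for
$$\min_{\|x\|^2\le R^2}\ \|F(x_{\ell-1})+F'(x_{\ell-1})(x-x_{\ell-1})\|^2+\alpha\|x\|^2. \tag{1.2}$$

(2) Stop if $t_\ell:=\|F'(x_\ell)^*F(x_\ell)+(\alpha+\mu_\ell)x_\ell\|<\mathrm{TOL}$. Otherwise increase $\ell$ and return to (1).

For the analysis we continue the sequence indefinitely and put $n(\mathrm{TOL})=\min\{\ell\ge1: t_\ell<\mathrm{TOL}\}$.

A discretization $h=(M,N)$ replaces $X$ by a finite dimensional subspace $X_M$ and $F$ by an approximation $F_N$. Let $P$ be the orthogonal projector onto $X_M$ and $Q=I-P$. The discrete adjoint is $PF_N'(x)^*$. We denote the discrete quantities by $x_\ell^h,\mu_\ell^h,t_\ell^h$ and $n^h(\mathrm{TOL})$.

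The mesh independence principle for Newton's method was established by Allgower, Böhmer, Potra and Rheinboldt [1]. Heinkenschloss [9, Theorem 3.4] carried it over to (1.1) with $\alpha=0$. For starting points near a solution with sufficiently small residual curvature he obtained

$$\|x_\ell-x_\ell^h\|+|\mu_\ell-\mu_\ell^h|\le C(\rho_X+\rho_Y)\qquad\text{for all }\ell. \tag{1.3}$$

The same bound follows for $|t_\ell-t_\ell^h|$, and this gives his comparison of iteration counts [9, Corollary 3.5]. That argument needs $\mathrm{TOL}\gtrsim\rho_X+\rho_Y$. The computations in [9], however, often show constant counts for $\mathrm{TOL}=10^{-8}$ on meshes with as few as six intervals.

Later work treats generalized equations [2], [6], affine invariant formulations [17], semismooth equations [10] and first order methods [3], [4]. Recent examples of mesh dependence are given in [14]. The positive results known to us are of three kinds. They bound the absolute distance between iterates, or give a mesh independent upper bound for the convergence rate, or compare counts on meshes whose required fineness depends on the tolerance. None of these shows that the counts nearly coincide far below the discretization error. That requires a two-sided *relative* estimate, which we prove under the following hypotheses.

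**Assumptions**

(H1) $U\subset X$ is bounded, open and convex. The maps $F,F_N:U\to Y$ are $C^3$, and they and their first three derivatives are bounded uniformly in $N$.

(H2) $\|F^{(i)}(x)-F_N^{(i)}(x)\|\le\rho_Y$ for $x\in U$ and $i=0,1,2$, where $\rho_Y\to0$ as $N\to\infty$.

(H3) $\|F^{(i)}(x)(Qv_1,v_2,\dots,v_i)\|\le\rho_X\|v_1\|\cdots\|v_i\|$ for $x\in U$ and $i=1,2,3$, where $\rho_X\to0$ as $M\to\infty$.

(H4) $x_*\in U$ is a Kuhn–Tucker point of (1.1) with multiplier $\mu_*$, and $\alpha+\mu_*>0$. Either $\mu_*>0$ (the *active case*, in which $V:=x_*^\perp$) or $\|x_*\|<R$ (the *inactive case*, in which $V:=X$). With
$$A=F'(x_*)^*F'(x_*)+(\alpha+\mu_*)I,\qquad \langle Sv,w\rangle=\langle F(x_*),F''(x_*)(v,w)\rangle,$$
we have
$$q:=\sup\{|\langle Sv,v\rangle| : v\in V,\ \langle Av,v\rangle\le1\}<1 .$$

(H5) The iterates $x_\ell$ lie in $U$ and converge to $x_*$, and $\alpha+\mu_\ell>0$ for all $\ell\ge1$.

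(H6) With $\eta:=\rho_X^2+\rho_Y$, the starting points satisfy $x_0^h\in X_M$, $\|Qx_0\|\le\rho_X$ and $\|x_0^h-Px_0\|\le\eta$.

The starting point need not be close to $x_*$. We compare these assumptions with those of [9] at the end of Section 2.

Let $\lambda=\limsup\|x_\ell-x_*\|^{1/\ell}$, which is at most $q$. Under (H1)–(H6) and for $\eta$ below a threshold that does not depend on TOL, Theorem 3.4 and Corollary 3.5 give the following.

* Estimate (1.3) holds, and it improves to $\|x_\ell^h-Px_\ell\|+|\mu_\ell^h-\mu_\ell|\le C\eta$.
* If $\lambda=q>0$, then $|\log(t_\ell^h/t_\ell)|\le C\eta\ell$ for all $\ell\ge1$, and
$$n(\mathrm{TOL}^{1-C\eta})\le n^h(\mathrm{TOL})\le n(\mathrm{TOL}^{1+C\eta})\qquad\text{for all }0<\mathrm{TOL}\le\tfrac12 .$$
The counts differ by at most $p$ for all small $\mathrm{TOL}\ge\exp(-c/\eta)$.
* If $0<\lambda<q$, the counts differ by at most $p$ for all small $\mathrm{TOL}\ge C\eta^\kappa$, where $\kappa=\log\lambda/\log(\lambda/q)>1$.

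Here $p=1$, unless the linearized iteration has both eigenvalues $\pm\lambda$, in which case $p=2$. For superlinearly convergent sequences ($\lambda=0$) we prove only the first statement.

Several of our tools have well known ancestors. In finite dimensions, $q$ is the known contraction factor of constrained Gauss–Newton type methods [13]. Section 2 uses Perron's asymptotics for difference equations (see [15]) and the invariant cones of stable manifold theory [11]. Bounds of the form $\ell q^\ell$ are familiar from differentiating a contraction with respect to a parameter [7], [8], [12]. The doubled order $\rho_X^2$ is analogous to superconvergence for compact operator equations [16] and selfadjoint eigenvalue problems [5]. Our contribution is to obtain this order along the entire constrained iteration, in two-sided relative form, and to determine the resulting tolerance ranges.

Section 2 describes the asymptotics of the undiscretized method. Section 3 proves the mesh independence results. Section 4 applies them to the boundary value problem of [9] and shows that they are sharp. Throughout, $C$ and $c$ are positive constants that may depend on the problem, on $x_0$ and on the bounds in (H1), but not on $h$, $\ell$ or TOL.

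## 2 Local Convergence

Define
$$H(x,y)=F'(x)^*\big(F(x)+F'(x)(y-x)\big),\qquad G(x,y)=H(y,y)-H(x,y).$$
Call a pair $(y,\mu)$ *complementary* if $\|y\|\le R$, $\mu\ge0$ and $\mu(R-\|y\|)=0$. The convex subproblem at $x$ always has a Kuhn–Tucker pair, that is, a complementary pair with
$$H(x,y)+(\alpha+\mu)y=0. \tag{2.1}$$
In particular,
$$t_{\ell+1}=\|G(x_\ell,x_{\ell+1})\|. \tag{2.2}$$

**Lemma 2.1** *Let $T$ be a bounded, selfadjoint, nonnegative operator on a Hilbert space. Let $(y,\mu)$ and $(\tilde y,\tilde\mu)$ be complementary pairs with $\alpha+\mu>0$ and $(T+\alpha+\mu)y-(T+\alpha+\tilde\mu)\tilde y=r$. Then*
$$\|y-\tilde y\|\le\frac{2\|r\|}{\alpha+\mu},\qquad R|\mu-\tilde\mu|\le\|r\|+(\|T\|+\alpha+\mu)\|y-\tilde y\| .$$

**Proof:** Complementarity gives $(\mu-\tilde\mu)(\|y\|^2-\|\tilde y\|^2)\ge0$. Since
$$2\langle\mu y-\tilde\mu\tilde y,y-\tilde y\rangle=(\mu+\tilde\mu)\|y-\tilde y\|^2+(\mu-\tilde\mu)(\|y\|^2-\|\tilde y\|^2),$$
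we get $\langle r,y-\tilde y\rangle\ge(\alpha+\mu/2)\|y-\tilde y\|^2$. This is the first bound.

If $\mu>\tilde\mu$, then $\|y\|=R$ and $(\mu-\tilde\mu)y=r-(T+\alpha+\tilde\mu)(y-\tilde y)$. If $\mu<\tilde\mu$, then $\|\tilde y\|=R$ and $(\mu-\tilde\mu)\tilde y=r-(T+\alpha+\mu)(y-\tilde y)$. Either identity gives the second bound. □

Taking $r=0$ shows that a Kuhn–Tucker pair of a subproblem with $\alpha+\mu>0$ is its only one.

Next we linearize the iteration. We use the equivalent norm $|v|=\langle Av,v\rangle^{1/2}$, and the same symbol for the induced operator norm. Let $\Pi_V$ be the $A$-orthogonal projector onto $V$ and
$$E=-\Pi_VA^{-1}S\,\Pi_V .$$
This operator is selfadjoint in the $A$-inner product, and $|E|=q$. It is compact, because $PS$ has finite rank and $\|QS\|\le C\rho_X\to0$ by (H3).

We describe one step by the triple $\zeta=(x,y,\mu)$ and write $\zeta_\ell=(x_\ell,x_{\ell+1},\mu_{\ell+1})$, $\zeta_*=(x_*,x_*,\mu_*)$. We also write $H(\zeta)$ and $G(\zeta)$ for $H(x,y)$ and $G(x,y)$. Put
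$$K(\zeta)=\big(H(\zeta)+(\alpha+\mu)y,\ g(\zeta)\big),\qquad
g(\zeta)=\begin{cases}\frac12(\|x\|^2-R^2,\ \|y\|^2-R^2)&\text{in the active case,}\\ \mu&\text{in the inactive case.}\end{cases}$$
Then $K(\zeta_*)=0$, and for $d=(v,w,m)$,
$$K'(\zeta_*)d=\big(Sv+Aw+mx_*,\ g'(\zeta_*)d\big).$$
Here $g'(\zeta_*)d$ equals $(\langle x_*,v\rangle,\langle x_*,w\rangle)$ or $m$, respectively.

**Lemma 2.2** *Assume (H1) and (H4). Let $X_0\subset X$ be a closed subspace with orthogonal projector $P_0$, and in the active case let $\|P_0x_*\|\ge R/2$. Let $\Pi_0$ be the $A$-orthogonal projector onto $V\cap X_0$. For $d=(v,w,m)\in X_0\times X_0\times\mathbb R$ define*
$$\Lambda_0d=\big(P_0(Sv+Aw+mx_*),\ g'(\zeta_*)d\big).$$
*There are $\delta_0,C>0$, independent of $X_0$, such that every linear operator $J$ with $\|J-\Lambda_0\|\le\delta\le\delta_0$ satisfies*
$$\|d\|\le C(|v|+\|Jd\|),\qquad |w-\Pi_0Ev|\le C(\delta|v|+\|Jd\|). \tag{2.3}$$

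**Proof:** Let $\omega=\|\Lambda_0d\|$. We have $|v-\Pi_Vv|+|w-\Pi_0w|\le C\omega$. In the inactive case the left side vanishes. In the active case one moves $v$ and $w$ into $V\cap X_0$ by subtracting multiples of $P_0x_*$ of norm at most $2\omega/R$.

Let $u\in V\cap X_0$. Either $\langle x_*,u\rangle=0$ or $|m|\le\omega$, so $|\langle Aw+Sv,u\rangle|\le C\omega|u|$. Moreover $\langle AEv,u\rangle=-\langle S\Pi_Vv,u\rangle$. Therefore $|\Pi_0(w-Ev)|\le C\omega$, and so
$$|w-\Pi_0Ev|\le C\omega .$$
The first component of $\Lambda_0d$ now bounds $m$ in the active case, and the second does so in the inactive case. Thus $\|d\|\le C(|v|+\omega)$. Finally insert $\omega\le\|Jd\|+\delta\|d\|$ and choose $C\delta_0\le1/2$. □

If $q>0$, let $\Pi$ be the $A$-orthogonal projector onto $\ker(E^2-q^2)\subset V$. By compactness, this space is nontrivial and finite dimensional, and $q':=|E(I-\Pi)|<q$.

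**Lemma 2.3** *Assume (H1), (H3), (H4) and $q>0$. Let $v_{\ell+1}=Ev_\ell+w_\ell$ with $|w_\ell|\le\frac14(q-q')|v_\ell|$ for $\ell\ge k$, and let $|(I-\Pi)v_k|\le|\Pi v_k|$. Then for all $\ell\ge k$,*
$$|(I-\Pi)v_\ell|\le|\Pi v_\ell|,\qquad |\Pi v_{\ell+1}|\ge q|\Pi v_\ell|-|\Pi w_\ell|\ge\tfrac12(q+q')|\Pi v_\ell| .$$

**Proof:** Suppose the first inequality holds at $\ell$. Then $|w_\ell|\le\frac12(q-q')|\Pi v_\ell|$. This gives the second inequality, and also $|(I-\Pi)v_{\ell+1}|\le\frac12(q+q')|\Pi v_\ell|$. Hence the first inequality holds at $\ell+1$. □

**Theorem 2.4** *Assume (H1), (H3) and (H4). There is $\epsilon>0$ such that (H5) holds whenever $\|x_0-x_*\|<\epsilon$. Every sequence satisfying (H5) has $\zeta_\ell\to\zeta_*$ and $\lambda\le q$. Moreover:*

*(i) If $\lambda>0$, then $\lambda$ or $-\lambda$ is an eigenvalue of $E$. Put $p=2$ if both are, and $p=1$ otherwise. Then*
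$$\|\zeta_\ell-\zeta_*\|\le C\lambda^\ell,\qquad c\lambda^\ell\le t_\ell\le C\lambda^\ell,\qquad t_{\ell+p}/t_\ell\to\lambda^p . \tag{2.4}$$

*(ii) If $q>0$, the starting points with $\|x_0-x_*\|<\epsilon$ and $\lambda<q$ lie in a Lipschitz graph over a subset of $\ker\Pi$. In particular they form a nowhere dense set.*

**Proof:** Let $x$ be near $x_*$. The pair $(x_*,\mu_*)$ satisfies (2.1) up to a residual $O(\|x-x_*\|)$. By Lemma 2.1, the step $\zeta=(x,y,\mu)$ is unique and
$$\|\zeta-\zeta_*\|\le C\|x-x_*\|. \tag{2.5}$$
Hence $\mu>0$ and $\|y\|=R$ in the active case, while $\|y\|<R$ and $\mu=0$ in the inactive case.

Take two such steps $\zeta,\tilde\zeta$, and put $v=x-\tilde x$ and $\vartheta=|x-x_*|+|\tilde x-x_*|$. Then $K(\zeta)-K(\tilde\zeta)=J(\zeta-\tilde\zeta)$, where $J$ is the mean of $K'$ over the segment and $\|J-K'(\zeta_*)\|\le C\vartheta$. The left side vanishes, except for the entry $\frac12\langle x+\tilde x,v\rangle$ in the active case. Lemma 2.2 with $X_0=X$ gives
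$$|y-\tilde y-Ev|\le C\vartheta|v|+C\operatorname{dist}(v,V). \tag{2.6}$$
The last term is absent in the inactive case. It is also absent if $\|x\|=\|\tilde x\|=R$, and thus after one step near $x_*$.

With $\tilde x=x_*$ and $e_\ell=x_\ell-x_*$, we obtain after this step
$$e_{\ell+1}=Ee_\ell+O(|e_\ell|^2). \tag{2.7}$$
Together with (2.5), this proves the assertions preceding (i).

(i) Choose $\theta\in(\lambda^2,\lambda)$ such that no eigenvalue of $E$ has modulus in $[\theta,\lambda)$. The remainder in (2.7) is $O(\theta^\ell)$. On the $A$-orthogonal complement of the eigenvectors whose eigenvalues have modulus at least $\lambda$, the norm of $E$ is less than $\theta$. The component of $e_\ell$ in this complement is therefore $O(\theta^\ell)$.

The coefficient $c_\ell$ of $e_\ell$ along an eigenvector with eigenvalue $\nu$, $|\nu|\ge\lambda$, satisfies $c_{\ell+1}=\nu c_\ell+O(\theta^\ell)$. Summing the increments of $\nu^{-\ell}c_\ell$ yields $c_\ell=c_\infty\nu^\ell+O(\theta^\ell)$. By the definition of $\lambda$, we have $c_\infty=0$ if $|\nu|>\lambda$. Consequently
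$$e_\ell=\lambda^\ell\big(v_++(-1)^\ell v_-\big)+O(\theta^\ell),\qquad Ev_\pm=\pm\lambda v_\pm, \tag{2.8}$$
and $(v_+,v_-)\ne(0,0)$ because $\theta<\lambda$.

Since $G'(x_*,x_*)(v,w)=S(w-v)$, formula (2.2) gives
$$t_{\ell+1}=\lambda^\ell\,\big\|S\big((1-\lambda)v_++(-1)^\ell(1+\lambda)v_-\big)\big\|+O(\theta^\ell).$$
The norm is positive for both parities of $\ell$. Indeed, for $v\in V$ the equation $Sv=0$ implies $Ev=0$, and $E$ is injective on the span of $v_\pm$. If $p=1$, the norm does not depend on $\ell$.

No $t_\ell$ vanishes. Otherwise $(x_\ell,\mu_\ell)$ would be the unique Kuhn–Tucker pair of the next subproblem, the sequence would be stationary, and $\lambda$ would be zero. This proves (2.4).

(ii) Let $v_\ell$ be the difference of two sequences with rates less than $q$. By (i) these rates are at most $q'$. Suppose $|(I-\Pi)v_0|<\delta|\Pi v_0|$ with $\delta\le1$. Then $\operatorname{dist}(v_0,V)\le C\delta|v_0|$. If $\epsilon$ and $\delta$ are small, (2.6) allows us to apply Lemma 2.3 with $k=0$. It gives $\limsup|v_\ell|^{1/\ell}\ge\frac12(q+q')>q'$, a contradiction.

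Thus $|\Pi v_0|\le\delta^{-1}|(I-\Pi)v_0|$ for the difference of any two exceptional starting points, which is the graph property. It passes to the closure, so the closure has no interior point. □

**Remarks**

(1) The curvature hypothesis of [9] is $\sigma<\gamma_*+\mu_*$, where $F'(x_*)^*F'(x_*)\ge\gamma_*$ and, for smooth $F$, $\|S\|\le\sigma$. It implies $q\le\sigma/(\gamma_*+\mu_*)<1$. Assumption (A5) of [9] makes $F'(x_*)$ a norm limit of finite rank operators. If $\dim X=\infty$, this forces $\gamma_*=0$ and hence $\mu_*>0$. So in infinite dimensions, (H4) follows from the hypotheses of [9] for smooth $F$. The same compactness is our reason for keeping the Tikhonov term outside $F$.

(2) Assumptions (A5) and (A7) of [9] give the bounds in (H2) for $i\le1$ and in (H3) for $i=1$. Suppose only these hold on $U$, but the derivatives of $F$ and $F_N$ up to order $k+1\ge4$ are uniformly bounded. Apply the Landau–Kolmogorov inequality along lines to $F'-F_N'$ and $F'Q$, and polarize. This yields (H2) and (H3) on a slightly smaller set, with $C\rho_Y^{1-1/k}$ and $C\rho_X^{1-2/k}$ in place of $\rho_Y$ and $\rho_X$. Thus the additional consistency follows from smoothness, with some loss of order.

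## 3 Mesh Independence

We regard the projected sequence $Px_\ell$ as an inexact run of the discrete method. The key point is that its defect is $O(\eta)$ and approaches its limit as fast as the iteration converges.

Let $H_N,G_N$ be defined like $H,G$, with $F_N$ in place of $F$. On triples we set $P\zeta=(Px,Py,\mu)$ and $Q\zeta=\zeta-P\zeta$. For $x,y\in U\cap X_M$ put
$$K_h(\zeta)=\big(PH_N(\zeta)+(\alpha+\mu)y,\ g(\zeta)\big).$$
We write $\Lambda_M,\Pi_M$ for the operators of Lemma 2.2 with $X_0=X_M$.

**Lemma 3.1** *Assume (H1)–(H3), and let $\Gamma$ be $H$ or $G$. On $U\times U$ the first two derivatives of $\Gamma$ and $\Gamma_N$ are uniformly bounded, and*
$$\|Q\Gamma\|+\|Q\Gamma'\|\le C\rho_X. \tag{3.1}$$
*Let $\Delta(\zeta)=\Gamma_N(P\zeta)-\Gamma(\zeta)$. Wherever these expressions are defined,*
$$\|\Delta(\zeta)\|+\|\Gamma_N'(P\zeta)-\Gamma'(\zeta)\|\le C(\rho_Y+\rho_X\|Q\zeta\|), \tag{3.2}$$
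$$\|\Delta(\zeta)-\Delta(\tilde\zeta)\|\le C(\rho_Y+\rho_X\|Q\tilde\zeta\|)\|\zeta-\tilde\zeta\|+C\rho_X\|Q(\zeta-\tilde\zeta)\|. \tag{3.3}$$

**Proof:** Differentiate $\langle H(x,y),u\rangle=\langle F(x)+F'(x)(y-x),F'(x)u\rangle$ a total of $j\le2$ times. The result is a sum of inner products of derivatives of $F$ of order at most $j+1$. In each term, $u$ and every direction of differentiation occur as arguments of such derivatives. Since derivatives are symmetric, (H1)–(H3) give the uniform bounds, (3.1), and
$$\|\Gamma-\Gamma_N\|+\|\Gamma'-\Gamma_N'\|\le C\rho_Y,\qquad \|\Gamma'Q\|+\|\Gamma''(Q\,\cdot,\cdot)\|\le C\rho_X$$
for $\Gamma=H$, and therefore for $\Gamma=G$.

Now (3.2) follows by integrating $\Gamma'$ and $\Gamma''$ along $\zeta^\tau=P\zeta+\tau Q\zeta$, $0\le\tau\le1$. For (3.3), write
$$\Delta(\zeta)=(\Gamma_N-\Gamma)(P\zeta)-\int_0^1\Gamma'(\zeta^\tau)Q\zeta\,d\tau .$$
The first term is Lipschitz with constant $C\rho_Y$. The integrands at $\zeta$ and $\tilde\zeta$ differ by $\Gamma'(\zeta^\tau)Q(\zeta-\tilde\zeta)+(\Gamma'(\zeta^\tau)-\Gamma'(\tilde\zeta^\tau))Q\tilde\zeta$, which gives the remaining terms of (3.3). □

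**Lemma 3.2** *Assume (H1)–(H6) and let $\eta$ be sufficiently small. Then*
$$\|Q\zeta_\ell\|+\|Q\zeta_*\|\le C\rho_X,\qquad |(I-\Pi_M)E|\le C\rho_X, \tag{3.4}$$
$$\|K_h'(\zeta)-\Lambda_M\|\le C(\eta+\|\zeta-P\zeta_*\|). \tag{3.5}$$
*Let $r_\ell=K_h(P\zeta_\ell)$ and $r_*=K_h(P\zeta_*)$. For all $\ell$ beyond an index independent of $h$, we have $\|r_\ell\|\le C\eta$. If $\lambda>0$, then*
$$\|Q(\zeta_\ell-\zeta_*)\|\le C\rho_X\lambda^\ell,\qquad \|r_\ell-r_*\|\le C\eta\lambda^\ell, \tag{3.6}$$
*the first for all $\ell$ and the second beyond that index.*

**Proof:** We have $\inf_\ell(\alpha+\mu_\ell)>0$, and (2.1) gives
$$Qx_{\ell+1}=-\frac{QH(\zeta_\ell)}{\alpha+\mu_{\ell+1}},\qquad Qx_*=-\frac{QH(\zeta_*)}{\alpha+\mu_*}.$$
With (3.1) and (H6), this proves the first parts of (3.4) and (3.6). The iterates and their limit form a compact subset of $U$. Since $\rho_X\le\sqrt\eta$, their projections keep a fixed distance from $\partial U$ for small $\eta$. In the active case we also get $\|Px_*\|\ge R/2$.

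Let $w=Ev$. The vector $Aw+S\Pi_Vv$ is orthogonal to $V$, so it equals $mx_*$ with $|m|\le C|v|$. Hence
$$(\alpha+\mu_*)Qw=Q\big(mx_*-S\Pi_Vv-F'(x_*)^*F'(x_*)w\big)=O(\rho_X|v|).$$
In the inactive case $Pw\in V\cap X_M$. In the active case $\langle x_*,Pw\rangle=-\langle x_*,Qw\rangle$, and subtracting a multiple of $Px_*$ of size $O(\rho_X|v|)$ moves $Pw$ into $V\cap X_M$. This completes (3.4).

The operator $K_h'(P\zeta_*)-\Lambda_M$ is the restriction of $(P[H_N'(P\zeta_*)-H'(\zeta_*)],0)$. It is $O(\eta)$ by (3.2) and (3.4). As $K_h'$ is uniformly Lipschitz, (3.5) follows.

For large $\ell$ we have $K(\zeta_\ell)=0$. The first component of $r_\ell$ is then $P\Delta(\zeta_\ell)$ with $\Gamma=H$. The second is $-\frac12(\|Qx_\ell\|^2,\|Qx_{\ell+1}\|^2)$ in the active case and $0$ otherwise. The same formulas hold for $r_*$. The bounds for $r_\ell$ and $r_\ell-r_*$ now follow from (3.2), (3.3) and the bounds for $Q\zeta_\ell$ and $Q(\zeta_\ell-\zeta_*)$. □

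The next lemma also covers the early steps, in which strict complementarity may fail.

**Lemma 3.3** *Assume (H1)–(H6). There is $\epsilon_1>0$, independent of $\ell$ and $h$, with the following property. If $x_\ell^h\in X_M$ and $\eta+|x_\ell^h-Px_\ell|\le\epsilon_1$, then the discrete step $\zeta_\ell^h=(x_\ell^h,x_{\ell+1}^h,\mu_{\ell+1}^h)$ is uniquely defined and*
$$\|\zeta_\ell^h-P\zeta_\ell\|\le C(\eta+|x_\ell^h-Px_\ell|).$$

**Proof:** Put $y=Px_{\ell+1}$ if $\mu_{\ell+1}=0$, and $y=RPx_{\ell+1}/\|Px_{\ell+1}\|$ otherwise. The pair $(y,\mu_{\ell+1})$ is complementary, and
$$\|y-Px_{\ell+1}\|\le\|Qx_{\ell+1}\|^2/R\le C\eta .$$
By (2.1), (3.2) and (3.4),
$$\|PH_N(x_\ell^h,y)+(\alpha+\mu_{\ell+1})y\|\le C(\eta+|x_\ell^h-Px_\ell|).$$
Lemma 2.1 in $X_M$ gives the asserted bound for every Kuhn–Tucker pair of the discrete subproblem. For small $\epsilon_1$ it implies $\alpha+\mu_{\ell+1}^h>0$, and hence uniqueness. □

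**Theorem 3.4** *Assume (H1)–(H6). There are $\eta_0,C>0$ such that, for $\eta=\rho_X^2+\rho_Y\le\eta_0$, the discrete iteration is uniquely defined and converges to a Kuhn–Tucker pair $(x_*^h,\mu_*^h)$ of the discrete problem. For all $\ell\ge1$ the following statements hold.*

*(a) The iterates satisfy*
$$\|x_\ell^h-Px_\ell\|+|\mu_\ell^h-\mu_\ell|\le C\eta,\qquad \|x_\ell^h-x_\ell\|\le C(\rho_X+\rho_Y),$$
*and so do their limits.*

*(b) If $\lambda>0$ and $s_\ell=\sum_{j=0}^\ell(q/\lambda)^j$, then each of*
$$\|(x_\ell^h-x_*^h)-P(x_\ell-x_*)\|,\qquad |(\mu_\ell^h-\mu_*^h)-(\mu_\ell-\mu_*)|,\qquad |t_\ell^h-t_\ell|$$
*is at most $C\eta\,s_\ell\exp(C\eta\ell)\,t_\ell$.*

*(c) If $\lambda=q>0$, then*
$$\exp(-C\eta\ell)\le t_\ell^h/t_\ell\le\exp(C\eta\ell).$$

**Proof:** (a) Let $a_\ell=|x_\ell^h-Px_\ell|$ and $d_\ell=\zeta_\ell^h-P\zeta_\ell$. We prove $a_\ell\le C_2\eta$ by induction. We will choose first an index $\ell_0\ge1$, then $C_2$, and then $\eta_0$.

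Suppose the bound holds up to some $\ell\ge\ell_0$. By Lemma 3.3 and (3.4), $\zeta_{\ell-1}^h$ and $\zeta_\ell^h$ are close to $\zeta_*$ when $\ell_0$ is large and $\eta_0$ is small. In the active case both multipliers are then positive. In the inactive case both new iterates are interior points. Hence $K_h(\zeta_\ell^h)=0$, that is,
$$J_\ell d_\ell=-r_\ell,\qquad J_\ell=\int_0^1K_h'(P\zeta_\ell+\tau d_\ell)\,d\tau. \tag{3.7}$$
By (3.5) and Lemma 3.3, $\|J_\ell-\Lambda_M\|\le C(\eta+\|\zeta_\ell-\zeta_*\|+a_\ell)$. Since $|\Pi_ME|\le q$, Lemma 2.2 yields
$$a_{\ell+1}\le\big(q+C_1(\eta+\|\zeta_\ell-\zeta_*\|+a_\ell)\big)a_\ell+C_1\eta,$$
where $C_1$ does not depend on $\ell_0$ or $C_2$.

Fix $\ell_0$ so large that also $C_1\|\zeta_\ell-\zeta_*\|\le(1-q)/4$ for $\ell\ge\ell_0$. Finitely many applications of Lemma 3.3 give $a_\ell\le C_2\eta$ for $\ell\le\ell_0$, and we may take $C_2\ge2C_1/(1-q)$. Finally require $C_1(1+C_2)\eta_0\le(1-q)/4$. Then
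$$a_{\ell+1}\le\tfrac12(1+q)C_2\eta+C_1\eta\le C_2\eta,$$
which closes the induction. Lemma 3.3 gives $\|d_\ell\|\le C\eta$ for all $\ell$. With (3.4), this proves the bounds in (a).

To prove convergence, apply Lemma 2.2 to $K_h(\zeta_{\ell+1}^h)-K_h(\zeta_\ell^h)=0$. After increasing $\ell_0$ and decreasing $\eta_0$, we obtain for $\ell\ge\ell_0$
$$|x_{\ell+2}^h-x_{\ell+1}^h|\le\tfrac12(1+q)|x_{\ell+1}^h-x_\ell^h|,\qquad \|\zeta_{\ell+1}^h-\zeta_\ell^h\|\le C|x_{\ell+1}^h-x_\ell^h|.$$
So $\zeta_\ell^h$ converges to some $\zeta_*^h=(x_*^h,x_*^h,\mu_*^h)$, and the Kuhn–Tucker conditions pass to the limit. We write $d_*$ and $J_*$ for the limits of $d_\ell$ and $J_\ell$. Then $\|d_*\|\le C\eta$ and $J_*d_*=-r_*$.

(b) Put $\hat d_\ell=d_\ell-d_*$. Its first component is $v_\ell=e_\ell^h-Pe_\ell$, where $e_\ell^h=x_\ell^h-x_*^h$. Subtracting the limit of (3.7) from (3.7) gives
$$J_\ell\hat d_\ell=-(r_\ell-r_*)-(J_\ell-J_*)d_*\qquad(\ell\ge\ell_0).$$
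By (2.4) and the Lipschitz continuity of $K_h'$, we have $\|J_\ell-J_*\|\le C(\lambda^\ell+\|\hat d_\ell\|)$. Together with (3.6), this shows
$$\|J_\ell\hat d_\ell\|\le C\eta(\lambda^\ell+\|\hat d_\ell\|).$$
Also $\|J_\ell-\Lambda_M\|\le C(\eta+\lambda^\ell)$. For small $\eta$, the two inequalities (2.3) therefore give
$$\|\hat d_\ell\|\le C(|v_\ell|+\eta\lambda^\ell),\qquad |v_{\ell+1}|\le(q+C\eta+C\lambda^\ell)|v_\ell|+C\eta\lambda^\ell .$$
Since $q\ge\lambda>0$ and $\sum_i\lambda^i<\infty$,
$$\prod_{i=j}^{\ell-1}(q+C\eta+C\lambda^i)\le Cq^{\ell-j}\exp(C\eta\ell).$$
For $\ell\le\ell_0$ we have $\|\hat d_\ell\|\le C\eta$ by (a). Solving the recursion, we find for all $\ell\ge0$
$$\|\hat d_\ell\|\le C\eta\exp(C\eta\ell)\sum_{j=0}^\ell q^{\ell-j}\lambda^j=C\eta\,s_\ell\exp(C\eta\ell)\,\lambda^\ell. \tag{3.8}$$
By (2.4), this proves the claims for the iterates and the multipliers.

For the stopping quantity we use $t_{\ell+1}^h=\|PG_N(\zeta_\ell^h)\|$. Let $B_\ell$ be the mean of $G_N'$ over the segment from $P\zeta_\ell$ to $\zeta_\ell^h$, and let $B_*$ be its limit. The maps $G$ and $G_N$ vanish when $x=y$. Hence $B_*d_*=0$, and $\Delta(\zeta_*)=0$ for $\Gamma=G$. It follows that
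$$G_N(\zeta_\ell^h)-G(\zeta_\ell)=B_\ell\hat d_\ell+(B_\ell-B_*)d_*+\Delta(\zeta_\ell)-\Delta(\zeta_*).$$
As before, $\|B_\ell-B_*\|\le C(\lambda^\ell+\|\hat d_\ell\|)$. By (3.3) and (3.6), the right side is $O(\|\hat d_\ell\|+\eta\lambda^\ell)$.

Moreover, (3.1) and $G(\zeta_*)=0$ give $\|QG(\zeta_\ell)\|\le C\rho_X\lambda^\ell$. By orthogonality and (2.4),
$$0\le t_{\ell+1}-\|PG(\zeta_\ell)\|\le\|QG(\zeta_\ell)\|^2/t_{\ell+1}\le C\rho_X^2\lambda^\ell .$$
Thus $|t_{\ell+1}^h-t_{\ell+1}|\le C(\|\hat d_\ell\|+\eta\lambda^\ell)$, and (3.8) completes (b).

(c) Now $s_\ell=\ell+1$. Part (b) gives the upper bound for all $\ell$, and the lower bound for $\eta\ell\le c_1$ with some $c_1>0$. For $\eta\ell>c_1$, a constant factor can be absorbed into $\exp(-C\eta\ell)$. After decreasing $\eta_0$, it therefore suffices to find $k$, independent of $h$, such that
$$t_\ell^h\ge c\,q^\ell\exp(-C\eta\ell)\qquad(\ell\ge k). \tag{3.9}$$

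Apply Lemma 2.2 to $K_h(\zeta_\ell^h)-K_h(\zeta_*^h)=0$, using (3.5) and (a). For large $\ell$ this gives
$$e_{\ell+1}^h=Ee_\ell^h+w_\ell,\qquad w_\ell=-(I-\Pi_M)Ee_\ell^h+O\big((\eta+q^\ell)|e_\ell^h|\big).$$
Since $\Pi=q^{-2}E^2\Pi$, selfadjointness and (3.4) imply $|\Pi(I-\Pi_M)|=|(I-\Pi_M)\Pi|\le C\rho_X$. As $I-\Pi_M$ is a projector, we conclude that $|\Pi(I-\Pi_M)E|\le C\rho_X^2$. Hence
$$|w_\ell|\le C(\rho_X+\eta+q^\ell)|e_\ell^h|,\qquad |\Pi w_\ell|\le C(\eta+q^\ell)|e_\ell^h|.$$

By (2.8), we have $|(I-\Pi)e_k|<|\Pi e_k|$ for all large $k$. Fix such a $k$. By (a), the same inequality holds for $e_k^h$ once $\eta$ is small. For $k$ large and $\eta_0$ small, Lemma 2.3 applies. It gives $|e_\ell^h|\le2|\Pi e_\ell^h|$ and
$$|\Pi e_{\ell+1}^h|\ge(q-C\eta-Cq^\ell)|\Pi e_\ell^h|\qquad(\ell\ge k),$$
with all factors at least $q/2$ and with $|\Pi e_k^h|\ge c$. Multiplying these inequalities yields $|e_\ell^h|\ge c\,q^\ell\exp(-C\eta\ell)$.

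Finally, $\|K_h(x_\ell^h,x_\ell^h,\mu_\ell^h)-K_h(\zeta_*^h)\|=t_\ell^h$ for large $\ell$. One more application of Lemma 2.2 gives
$$(1-q)|e_\ell^h|\le|e_\ell^h-\Pi_MEe_\ell^h|\le C(\eta+q^\ell)|e_\ell^h|+Ct_\ell^h .$$
So $t_\ell^h\ge c|e_\ell^h|$ for $\ell\ge k$, if $k$ was chosen large enough and $\eta_0$ is small. This proves (3.9). □

We now turn to the iteration counts. The threshold $\eta_0$ below is the same for all tolerances.

**Corollary 3.5** *Assume (H1)–(H6) and $\lambda>0$. Let $p\in\{1,2\}$ be as in Theorem 2.4 and put $L=|\log\mathrm{TOL}|$. There are $\eta_0,\mathrm{TOL}_0,C,c>0$ such that the following holds for $0<\eta\le\eta_0$.*

*(i) Let $\lambda=q$. Then*
$$n(\mathrm{TOL}^{1-C\eta})\le n^h(\mathrm{TOL})\le n(\mathrm{TOL}^{1+C\eta})\qquad(0<\mathrm{TOL}\le\tfrac12), \tag{3.10}$$
$$|n^h(\mathrm{TOL})-n(\mathrm{TOL})|\le p\lceil C\eta L\rceil\qquad(0<\mathrm{TOL}\le\mathrm{TOL}_0). \tag{3.11}$$
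*In particular, the counts differ by at most $p$ for $\exp(-c/\eta)\le\mathrm{TOL}\le\mathrm{TOL}_0$. For every $L_1\ge1$, they are equal for all $L\in[1,L_1]$ outside a set of measure at most $C\eta L_1^2$.*

*(ii) Let $\lambda<q$ and $\kappa=\log\lambda/\log(\lambda/q)$. Then the counts differ by at most $p$ for $C\eta^\kappa\le\mathrm{TOL}\le\mathrm{TOL}_0$.*

**Proof:** By (2.4) there are $\theta\in(0,1)$ and $\ell_1\ge1$ with $t_{\ell+p}\le\theta t_\ell$ for $\ell>\ell_1$. Let $\tau_1=\min\{\frac12,t_1,\dots,t_{\ell_1}\}$. For $\tau\le\tau_1$ we have $n(\tau)>\ell_1$, so
$$n(\theta^j\tau)\le n(\tau)+jp\qquad(j=0,1,\dots). \tag{3.12}$$
Put $\mathrm{TOL}_0=\min\{\tau_1^2,\theta\tau_1\}$.

(i) For small $\eta$, both $t_\ell$ and $t_\ell^h$ are at most $Cq^{\ell/2}$. Hence $n(\mathrm{TOL}^2)$ and $n^h(\mathrm{TOL})$ are at most $C_1L$. For $\ell\le C_1L$, Theorem 3.4(c) gives $|\log t_\ell^h-\log t_\ell|\le C_2\eta L$, and we may assume $C_2\eta\le\frac12$. Evaluating this at $\ell=n(\mathrm{TOL}^{1+C_2\eta})$ and at $\ell=n^h(\mathrm{TOL})$ proves (3.10).

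The number $n(\mathrm{TOL})$ lies between the same two bounds. So (3.11) follows from (3.12) with $\tau=\mathrm{TOL}^{1-C_2\eta}$ and $j=\lceil2C_2\eta L/|\log\theta|\rceil$.

If the counts differ and $\ell$ is the smaller one, then $L$ lies between $-\log t_\ell$ and $-\log t_\ell^h$. These intervals have length at most $C\eta\ell$. Summing over $\ell\le C_1L_1$ gives the bound on the measure.

(ii) Write $n=n(\mathrm{TOL})$ and $n^h=n^h(\mathrm{TOL})$. Since $t_{n-1}\ge\mathrm{TOL}$, we have $\lambda^\ell\ge c\,\mathrm{TOL}$ for $\ell\le n+p$. For these $\ell$,
$$\ell\le s_\ell\le C(q/\lambda)^\ell=C\lambda^{-\ell/\kappa}\le C\,\mathrm{TOL}^{-1/\kappa}.$$
If $\mathrm{TOL}\ge C\eta^\kappa$ with $C$ large, Theorem 3.4(b) gives $\theta\le t_\ell^h/t_\ell\le1/\theta$ for $\ell\le n+p$. By (3.12), $n^h\le n(\theta\,\mathrm{TOL})\le n+p$. Then $t_{n^h}<\mathrm{TOL}/\theta$, and (3.12) gives $n\le n(\mathrm{TOL}/\theta)+p\le n^h+p$. □

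## 4 Examples

**Example 1 (a two point boundary value problem).** We return to the application in [9, Section 4]. Let $X=H^1(0,1)$, $f\in L^2(0,1)$, $\gamma>0$ and
$$U=\{a\in X:\ \|a\|_{H^1}<R+1,\ \min a>\gamma\}.$$
Let $u(a)\in H_0^1$ solve $-(au')'=f$, and let $F(a)=u(a)-z$ with data $z\in Y$. We take either $Y=L^2$ and $s=2$, or $Y=H_0^1$ and $s=1$.

The space $X_M$ consists of the linear splines on the uniform mesh of width $1/M$. Let $u_N(a)$ be the linear finite element solution on the uniform mesh of width $1/N$. We put $F_N(a)=u_N(a)-z_N$ and suppose $\|z-z_N\|_Y\le CN^{-s}$.

To verify (H1) and (H2), admit complex coefficients with $\|a\|_{H^1}<R+2$ and $\min\operatorname{Re}a>\gamma/2$. This set contains a ball of fixed radius around each point of $U$. On it the problem is uniformly coercive. From $(au')'=-f$ and the algebra property of $H^1$ we get $\|u(a)\|_{H^2}\le C$. Céa's lemma and the Aubin–Nitsche argument give $\|u(a)-u_N(a)\|_Y\le CN^{-s}$.

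The maps $u$ and $u_N$ are holomorphic, with values in $H^2$ and $H_0^1$ respectively, because they arise by inverting operators that are linear in $a$. By Cauchy's estimates, the same bounds hold on $U$ for their derivatives of any fixed order. This proves (H1) and (H2) with $\rho_Y=CN^{-s}$.

For (H3), let $w=D^iu(a)(v_1,\dots,v_i)$, and let $w_j$ be the derivative of order $i-1$ in which $v_j$ is omitted. Then
$$\int_0^1aw'\psi'=-\sum_{j=1}^i\int_0^1v_jw_j'\psi'\qquad(\psi\in H_0^1).$$
Estimate the first product by $\|v_1\|_{L^2}\|w_1'\|_{L^\infty}$, using the $H^2$ bound for $w_1$. Estimate the others by $\|v_j\|_{L^\infty}\|w_j'\|_{L^2}$. Induction on $i$ gives
$$\|w\|_{H^1}\le C\|v_1\|_{L^2}\prod_{j\ge2}\|v_j\|_{H^1}.$$
By duality, $\|Qv\|_{L^2}\le CM^{-1}\|v\|_{H^1}$. So (H3) holds with $\rho_X=C/M$. A constant starting function, as used in [9], satisfies (H6).

Thus $\eta=C(M^{-2}+N^{-s})$. Take $L^2$ data and $N=2M$, and suppose that (H4) and (H5) hold. Then all multipliers are accurate to $O(M^{-2})$, whereas (1.3) gives $O(M^{-1})$. If also $\lambda=q>0$, the counts agree within $p$ for all small tolerances down to $\exp(-cM^2)$, whereas (1.3) reaches only $C/M$.

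The remaining examples concern sharpness and share one model. Let $X$ have the orthonormal basis $\varphi_0,\varphi_1,\dots$ with coordinates $\xi_0,\xi_1,\dots$. Take $Y=\mathbb R$, $R=1$, $\alpha=0$, $U=\{\|x\|<2\}$ and $0<b<q<1$. Define
$$F(x)=3-\xi_0-\tfrac12\langle Dx,x\rangle,\qquad D=\operatorname{diag}(0,q,b,0,\dots). \tag{4.1}$$
Then $x_*=\varphi_0$, $\mu_*=2$, $S=-2D$ and $E=D$. So (H4) holds with this $q$. The curvature hypothesis of [9] holds as well, with $\sigma$ close to $2q$. Unless stated otherwise, $X_M=\operatorname{span}\{\varphi_0,\dots,\varphi_M\}$.

The linearization of $F$ at any point of the unit ball is positive on that ball. Hence the multipliers are positive and
$$x_{\ell+1}=-\frac{\nabla F(x_\ell)}{\|\nabla F(x_\ell)\|}=\frac{\varphi_0+Dx_\ell}{\nu_\ell},\qquad \nu_\ell=(1+\|Dx_\ell\|^2)^{1/2}.$$
For $\ell\ge1$, the part of $x_\ell$ orthogonal to $\varphi_0$ is $x_\ell^\perp=D^\ell x_0/(\nu_0\cdots\nu_{\ell-1})$. The denominator lies between $1$ and a constant depending only on $q$. In particular (H5) holds.

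Projecting the vector that defines $t_\ell$ onto the orthogonal complement of $x_\ell$ gives
$$t_\ell\ge F(x_\ell)\,\|\nabla F(x_\ell)\|\,\sin\angle(x_\ell,x_{\ell+1}). \tag{4.2}$$
The angle is acute and $\|x_{\ell+1}-x_\ell\|\ge(1-q)\|x_\ell^\perp\|$. Conversely, $t_\ell\le C\|x_\ell-x_{\ell-1}\|$ by (2.2). For $x_0$ in the range of $D$ with $\frac12\le\|x_0\|\le1$, it follows that
$$c\|D^\ell x_0\|\le t_\ell\le C\|D^\ell x_0\|\qquad(\ell\ge1). \tag{4.3}$$
The constants are uniform over all finite rank selfadjoint $D$ with $D\varphi_0=0$ and nonzero eigenvalues in $[b/2,q]$.

**Example 2 (the range $\exp(-c/\eta)$ is optimal).** Let $x_0=\varphi_1$ and $x_0^h=Px_0$, so that $\lambda=q$. In the basis of $X_M$ replace $\varphi_1$ by $\cos\theta\,\varphi_1+\sin\theta\,\varphi_{M+1}$. Define $F_N$ by replacing $q$ with $(1-s)q$. Here $\theta=\theta_M$ and $s=s_N$ are arbitrary nonnegative null sequences. Our assumptions hold with $\rho_X=2\theta$ and $\rho_Y=2s$.

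The discrete problem again has the form (4.1), with $q_h=q(1-s)\cos^2\theta$ in place of $q$. By (4.3), $t_\ell^h/t_\ell$ is comparable to $(q_h/q)^\ell$, and
$$n(\mathrm{TOL})-n^h(\mathrm{TOL})=\frac{L}{|\log q|}-\frac{L}{|\log q_h|}+O(1)\ge c(\rho_X^2+\rho_Y)L-C .$$
So (3.11) has the correct order in both $\rho_X$ and $\rho_Y$. The difference of the counts is unbounded as soon as $\eta L\to\infty$.

If we tilt $\varphi_0$ instead of $\varphi_1$ and take $F_N=F$, then $\|x_*^h-x_*\|\ge\sin\theta$ and
$$\mu_*^h=(3-\cos\theta)\cos\theta=2-\theta^2/2+O(\theta^4).$$
Thus the order $\rho_X$ for the iterates and the order $\rho_X^2$ for the multipliers in Theorem 3.4(a) are optimal too.

**Example 3 (the exponent $\kappa$ is optimal).** Let $x_0=x_0^h=\varphi_2$, so that $\lambda=b<q$. Define $F_N$ by conjugating $D$ with a rotation through a small angle $s>0$ in the plane of $\varphi_1$ and $\varphi_2$. We may take $\rho_X=0$ and $\eta=\rho_Y=4s$.

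By (4.3), $t_\ell\le Cb^\ell$ and $t_\ell^h\ge c\eta q^\ell$. Let $\mathrm{TOL}=\varepsilon\eta^\kappa$ with $0<\varepsilon<1$. Using $(\kappa-1)/|\log q|=\kappa/|\log b|$, we obtain
$$n^h(\mathrm{TOL})-n(\mathrm{TOL})\ge\frac{L-|\log\eta|}{|\log q|}-\frac{L}{|\log b|}-C=\Big(\frac1{|\log q|}-\frac1{|\log b|}\Big)|\log\varepsilon|-C .$$
This is unbounded as $\varepsilon\to0$. Hence the range in Corollary 3.5(ii) is optimal, and the condition $\lambda=q$ cannot be dropped from part (i).

**Example 4 (first order hypotheses do not suffice).** Let $x_0=x_0^h=(1-\beta_0^2)^{1/2}\varphi_0+\beta_0\varphi_1$, with $\beta_0>0$ as small as we like. The coordinates $\beta_\ell=\langle x_\ell,\varphi_1\rangle$ satisfy $\beta_{\ell+1}=q\beta_\ell/\nu_\ell$. Choose an even function $\chi\in C_c^\infty(-1/q,1/q)$ with $\chi'(1)=1$, and set
$$F_N(x)=F(x)+(q+\nu_{N-1})\,\beta_N^2\,\chi(\xi_1/\beta_N).$$
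The derivatives $F_N'$ are uniformly Lipschitz, and $F_N-F$ and $F_N'-F'$ are $O(\beta_N)$. So the hypotheses of [9, Theorem 3.4] hold with $\rho_X=0$ and $\rho_Y=C\beta_N$. For large $N$ the linearizations of $F_N$ are still positive on the unit ball.

For $\ell<N$ we have $\beta_\ell/\beta_N\ge1/q$, and therefore $x_\ell^h=x_\ell$ for $\ell\le N$. At the next step,
$$-\nabla F_N(x_N)=\varphi_0-\nu_{N-1}\beta_N\varphi_1=\varphi_0-q\beta_{N-1}\varphi_1 .$$
Thus $x_{N+1}^h$ is the image of $x_N$ under $\xi_1\mapsto-\xi_1$. Since $F_N$ is even in $\xi_1$, the discrete iteration alternates between these two points forever. The analogue of (4.2) for $F_N$ gives $t_\ell^h\ge c\beta_N$ for all $\ell$.

Consequently $n^h(\mathrm{TOL})=\infty$ for $\mathrm{TOL}\le c\rho_Y$. Under the hypotheses of [9, Theorem 3.4] alone, the tolerance range cannot be extended below the order of the discretization error.
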